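\documentclass{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Monotone Multiple-Population Mean Field Games with Total Payoff: The Possible Sets of Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what strict Lasry--Lions monotonicity implies in discrete-time mean-field games with $N$ populations, in which each player maximizes his lifetime reward and the dead are replaced by newborns. We assume compact state and action spaces, continuous data, uniformly transient lives, and transitions that do not depend on the mean field. For every fixed transition law, the sets of stationary equilibria of strictly monotone games are, up to homeomorphism, exactly the nonempty compact subsets of $\R^d$, where $d$ is the number of populations that can influence their life expectancy. The Markov equilibrium from each initial state is unique if nobody can influence the law of his lifetime. In finite irreducible models this condition is also necessary for uniqueness under all strictly monotone rewards. If we may also choose the transition law, the systems formed by the equilibria indexed by $\Z$ are, up to conjugacy, exactly the subsystems of the shift on $([0,1]^N)^\Z$ that have a fixed point. Moreover, every nonempty compact metric space is homeomorphic to the set of Markov equilibria from one initial state in a strictly monotone single-population game.
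\end{abstract}

\section{Introduction}

Mean-field games go back to Lasry and Lions \cite{LL}, to Huang, Malham\'e and Caines \cite{HMC} and, in discrete time, to Jovanovic and Rosenthal \cite{JR}. They are most useful when they predict a single outcome. The usual guarantee of this is the Lasry--Lions monotonicity condition, which says that the players dislike crowds. It gives uniqueness in finite-horizon and ergodic games \cite{LL,GMS}, in games with several populations \cite{Cirant15,BF}, in discounted games on the torus (see \cite{Hofer}) and in games that the players can leave \cite{Bertucci}. Multiple and oscillating equilibria have been studied mainly in non-monotone games \cite{BF,Cirant19}; see also \cite{Ni} for periodic solutions of first-order games.

In the total payoff model, a player collects rewards until he dies, and a newborn later takes his place. This model was introduced for finite single-population games by Wi\k{e}cek and Altman \cite{WA}, and extended to several populations and general state spaces by Wi\k{e}cek \cite{W}. Both papers give existence theorems. For a related closed population with time-average rewards, Courcoubetis and Dimakis \cite{CD} show that equilibrium payoffs are unique. As far as we know, nobody has asked what monotonicity implies for the total payoff. The usual proof of uniqueness does not apply, because a player affects the date at which his successor is born but ignores the successor's reward.

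We answer this question for compact models with continuous data, uniformly transient lives and transitions independent of the mean field. Under strict monotonicity, an equilibrium is determined by the birth rates of the $N$ populations, together with the initial state if there is one. The birth rates themselves can be essentially arbitrary.
\begin{itemize}
\item For each transition law, every nonempty compact set of feasible birth-rate vectors is the set of stationary equilibrium birth rates of a strictly monotone potential game. Thus monotonicity guarantees a unique stationary equilibrium exactly when no population controls its \emph{mean} lifetime (Theorem \ref{thm:stat}).
\item In finite irreducible models, monotonicity guarantees a unique Markov equilibrium exactly when no player controls the \emph{law} of his lifetime (Theorem \ref{thm:markov}).
\item The equilibria indexed by all integer times form a dynamical system that embeds in the shift on $([0,1]^N)^\Z$ and has a fixed point. One transition law on a countable state space realizes all such systems (Theorem \ref{thm:dyn}). With $N=1$, it also realizes every nonempty compact metric space as a set of Markov equilibria (Theorem \ref{thm:all}).
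\end{itemize}

These results have predecessors in economic theory. Mas-Colell \cite{MC} realized arbitrary compact sets as sets of equilibrium prices. Boldrin and Montrucchio \cite{BM} realized arbitrary smooth dynamics in concave, heavily discounted growth models. Indeterminacy is also well known in economies with overlapping generations \cite{KL}. Here there is no discounting, and monotonicity leaves a sharp restriction that depends on the number of populations.

Section 2 describes the model, and Section 3 proves that birth rates determine equilibria. Sections 4 and 5 treat stationary and Markov equilibria for a given transition law. Section 6 classifies the equilibrium dynamics, and Section 7 concludes.

\section{The model}

We use the total payoff model of \cite{W}, with compact spaces and with interaction only through the rewards. The following objects and assumptions are in force throughout.
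\begin{itemize}
\item There are $N$ \emph{populations}. The \emph{private states} of population $i$ form a compact metric space $S^i$ with an isolated point $s^*$, the state of being dead. We put $S^i_+=S^i\setminus\{s^*\}$.
\item The \emph{actions} are given by a continuous correspondence $A^i(\cdot)$ with nonempty compact values in a compact metric space, and $A^i(s^*)=\{a^*\}$. Its graph is $D^i$, and $D^i_+=D^i\setminus\{(s^*,a^*)\}$.
\item A \emph{state-action distribution} is an element $\tau=(\tau^1,\dots,\tau^N)$ of $\mathcal D=\prod_i\Delta(D^i)$, where probability measures carry the weak topology. Its vector of state marginals $\mu$ is the \emph{global state}.
\item The \emph{transition law} consists of weakly continuous kernels $Q^i:D^i\to\Delta(S^i)$. We write $\nu^i=Q^i(\cdot\mid s^*,a^*)$ and assume $\theta^i:=\nu^i(S^i_+)>0$, so that the dead are replaced.
\item The \emph{lifetime} $\mathcal T$ is the time needed to reach $s^*$. For some $n$ and every $i$,
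\begin{equation}\label{eq:trans}
\sup_{s\in S^i}\sup_{\pi}\mathbb P^{s,\pi}(\mathcal T>n)<1,
\end{equation}
where $\pi$ runs over the randomized Markov strategies. This is equivalent to assumption (A4) of \cite{W} with weight $w\equiv1$.
\item The \emph{rewards} $r^i:D^i\times\mathcal D\to\R$ are continuous and vanish at $(s^*,a^*)$.
\end{itemize}

A \emph{flow} is a sequence $(\tau_t)$ in $\mathcal D$, indexed by $t\ge0$ or by $t\in\Z$, such that
$$\mu^i_{t+1}=\int Q^i(\cdot\mid s,a)\,\tau^i_t(ds\times da)\quad\mbox{for all }i,t.$$
By disintegration, the flows indexed by $t\geq 0$ are exactly the sequences generated by Markov strategies. Let $K=\prod_iK^i$ be the set of those $\tau$ for which the constant sequence is a flow. We put
$$b^i(\tau)=\tau^i(\{(s^*,a^*)\}),\qquad b=(b^1,\dots,b^N).$$
The mass of newborns at time $t+1$ is $\theta^ib^i(\tau_t)$, so $b$ is the vector of birth rates up to fixed factors.

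Given a flow, the \emph{total reward} of a player of population $i$ who is in state $s$ at time $t$ is the expected sum of $r^i(s_u,a_u,\tau_u)$ over the times $u\ge t$ that precede his first visit to $s^*$.

\begin{definition}
A flow $(\tau_t)_{t\ge0}$ is a \emph{Markov equilibrium} if it is generated by Markov strategies that maximize the total reward from every state at every time. An element of $K$ is a \emph{stationary equilibrium} if the corresponding constant flow is a Markov equilibrium. A flow $(\tau_t)_{t\in\Z}$ is a \emph{two-sided equilibrium} if each of its tails is a Markov equilibrium.
\end{definition}

The first two notions are those of \cite{W} (see Lemma \ref{lem:basic}(b)), except that we identify equilibria with the same state-action flow. We write $\Eq(\mu_0)$ for the set of Markov equilibria with initial global state $\mu_0$, and $\Eq_{st}$ and $\Eq_\Z$ for the other two sets. Sets of flows carry the product topology.

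For $h=(h^1,\dots,h^N)$ let $\langle h,\tau\rangle=\sum_i\int h^i\,d\tau^i$. Functions on $S^i$ are also regarded as functions on $D^i$.

\begin{definition}
The reward $r$, and the game, are \emph{strictly monotone} if
$$M(\tau,\hat\tau):=-\langle r(\cdot,\tau)-r(\cdot,\hat\tau),\tau-\hat\tau\rangle>0\quad\mbox{for all }\tau\ne\hat\tau\mbox{ in }\mathcal D.$$
\end{definition}

\section{Preliminaries}

By \eqref{eq:trans} and the Markov property, $\mathcal T$ has geometric tails, uniformly over states and strategies. Hence each stationary strategy $f$ of population $i$ has a unique invariant distribution. By Kac's formula \cite[Chapter 10]{MT}, its mass at $s^*$ is
\begin{equation}\label{eq:kac}
b^i=\frac1{1+\theta^i\ell^i(f)}>0,\qquad\mbox{where}\quad \ell^i(f)=\frac1{\theta^i}\int_{S^i_+}\mathbb E^{s,f}\mathcal T\,\nu^i(ds).
\end{equation}
We call $\ell^i(f)$ the \emph{life expectancy} of a newborn.

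Given a flow, let $V^i_t(s)$ be the optimal total reward from state $s$ at time $t$, so that $V^i_t(s^*)=0$. Put $v^i_t=\int V^i_t\,d\nu^i$ and define the \emph{gap}
$$g^i_t(s,a)=V^i_t(s)-r^i(s,a,\tau_t)-\int V^i_{t+1}(s')\,Q^i(ds'\mid s,a)\quad\mbox{on }D^i_+,$$
with $g^i_t(s^*,a^*)=0$. For every flow $(\eta_t)$ we then have
\begin{equation}\label{eq:gap}
\int g^i_t\,d\eta^i_t=\int V^i_t\,d\eta^i_t-\int V^i_{t+1}\,d\eta^i_{t+1}-\int r^i(\cdot,\tau_t)\,d\eta^i_t+v^i_{t+1}b^i(\eta_t).
\end{equation}
The last term is the contribution of the newborns.

The first lemma uses standard arguments, as in \cite{JR,W}. We include it because our kernels are only weakly continuous.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item The functions $V^i_t$ and $g^i_t$ are continuous, and depend continuously on $(\tau_u)_{u\ge t}$ in the supremum norm. Moreover, $\min_ag^i_t(s,a)=0$ for all $s$.
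\item A flow is an equilibrium if and only if $\langle g_t,\tau_t\rangle=0$ for all $t$. The optimal strategies generating a constant equilibrium flow can be taken stationary.
\item The sets $\Eq_{st}$, $\Eq(\mu_0)$ and $\Eq_\Z$ are nonempty and compact.
\end{enumerate}
\end{lemma}

{\em Proof}: (a) The optimal $n$-stage rewards satisfy the dynamic programming recursion. By Berge's theorem and induction, they are jointly continuous in the state and the flow. They converge uniformly, since $\mathcal T$ has uniformly geometric tails. This gives (a).

(b) By telescoping, the total reward of a strategy from $(t,s)$ is $V^i_t(s)$ minus the expected sum of the gaps until death. So a strategy is optimal from all $(t,s)$ if and only if it uses only actions with zero gap. This proves necessity. For sufficiency, disintegrate $\tau^i_t$. On the null set of states where the resulting kernel has a positive expected gap, replace it by a measurable selector of zero-gap actions. For a constant flow this can be done independently of $t$.

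(c) Compactness follows from (a) and (b). Let $\mathcal K$ be either the set of constant flows or the set of flows from $\mu_0$. It is convex and compact. To each element of $\mathcal K$, with gaps $g_t$, assign the set of all $(\eta_t)\in\mathcal K$ such that $\langle g_t,\eta_t\rangle=0$ for all $t$. This correspondence has convex values and a closed graph. Its values are nonempty, since they contain the flow generated by zero-gap selectors (started from the invariant distribution in the constant case). Glicksberg's theorem \cite{G} gives a fixed point, which is an equilibrium by (b). Finally, a stationary equilibrium gives a two-sided one.
$\Box$

The next lemma is what remains of the Lasry--Lions argument \cite{LL} in this model.

\begin{lemma}\label{lem:rigid}
Let $r$ be strictly monotone.
\begin{enumerate}[(a)]
\item Any two distinct stationary equilibria $\tau$ and $\hat\tau$ satisfy
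$$(v-\hat v)\cdot(b(\tau)-b(\hat\tau))<0.$$
\item The map $(\tau_t)\mapsto(b(\tau_t))$ is injective on $\Eq_\Z$ and on each $\Eq(\mu_0)$.
\end{enumerate}
\end{lemma}

{\em Proof}: Take two equilibria and put $H_t=\langle V_t-\hat V_t,\tau_t-\hat\tau_t\rangle$. By Lemma \ref{lem:basic},
$$\langle g_t-\hat g_t,\tau_t-\hat\tau_t\rangle=-\langle g_t,\hat\tau_t\rangle-\langle\hat g_t,\tau_t\rangle\le0.$$
Expanding the left-hand side by \eqref{eq:gap}, we get
\begin{equation}\label{eq:LL}
M(\tau_t,\hat\tau_t)+(v_{t+1}-\hat v_{t+1})\cdot(b(\tau_t)-b(\hat\tau_t))\le H_{t+1}-H_t.
\end{equation}
For stationary equilibria the right-hand side is zero, which gives (a).

Now suppose that $b(\tau_t)=b(\hat\tau_t)$ for all $t$. Since $(H_t)$ is bounded, \eqref{eq:LL} shows that $M(\tau_t,\hat\tau_t)\to0$ as $|t|\to\infty$. Any sequence of times with $|t|\to\infty$ has a subsequence along which the tails of both flows converge. Along it, $V_t-\hat V_t$ converges uniformly, while $\tau_t$ and $\hat\tau_t$ have the same limit by strict monotonicity. Hence $H_t\to0$ as $|t|\to\infty$. In the one-sided case we also have $H_0=0$. In both cases, summing \eqref{eq:LL} gives $\sum_tM(\tau_t,\hat\tau_t)\le0$, so the flows coincide.
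$\Box$

\section{The sets of stationary equilibria}

\subsection{Assumptions}

We fix an arbitrary transition law as in Section 2 and let only the rewards vary. Since $K^i$ is convex and compact, $b^i$ maps it onto a compact interval $B^i$. Let $B=\prod_iB^i$ and $d=\dim B$. By \eqref{eq:kac}, $d$ is the number of populations whose life expectancy depends on the stationary strategy they use.

We say that $r$ has a \emph{potential} $F:\mathcal D\to\R$ if, for all $\tau,\hat\tau\in\mathcal D$, the derivative of $F$ at $\tau$ in the direction $\hat\tau-\tau$ is $\langle r(\cdot,\tau),\hat\tau-\tau\rangle$. A reward with a strictly concave potential is strictly monotone.

\subsection{Main results}

\begin{theorem}\label{thm:stat}
\begin{enumerate}[(a)]
\item If $r$ is strictly monotone, then $b$ maps $\Eq_{st}$ homeomorphically onto a nonempty compact subset of $B$. If also $N=1$, then of any two distinct stationary equilibria, the one with the longer life expectancy gives a newborn a strictly higher expected total reward.
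\item For every nonempty compact $C\subset B$ there is a reward with a strictly concave potential such that $b(\Eq_{st})=C$.
\end{enumerate}
Thus the sets $\Eq_{st}$ of strictly monotone games are, up to homeomorphism, exactly the nonempty compact subsets of $\R^d$. They are all singletons if and only if $d=0$.
\end{theorem}

We first restate the equilibrium condition.

\begin{lemma}\label{lem:ratio}
An element $\tau\in K$ is a stationary equilibrium if and only if, for each $i$, $\tau^i$ maximizes $\int r^i(\cdot,\tau)\,d\eta^i/b^i(\eta)$ over $\eta^i\in K^i$.
\end{lemma}

{\em Proof}: By \eqref{eq:gap}, the ratio equals $v^i-\int g^i\,d\eta^i/b^i(\eta)$. The last integral is nonnegative, and it vanishes for the invariant measure of a zero-gap selector. Now apply Lemma \ref{lem:basic}(b).
$\Box$

{\em Proof of Theorem \ref{thm:stat}}: Part (a) follows from Lemmas \ref{lem:basic}(c) and \ref{lem:rigid}(a) and from \eqref{eq:kac}, since a newborn expects the reward $v/\theta$.

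For (b), choose $c\in C$ and a smooth function $\psi\ge0$ on $\R^N$ whose zero set is $C$. Put $\phi(u)=\psi(u)(u-c)$. This is the usual device for prescribing a fixed point set \cite{Robbins}. We shall build a strictly concave potential for which the incentive of population $i$ to live longer is proportional to $\phi^i(b)$.

Let $\one^i$ be the indicator of $D^i_+$, and let
$$q^i(s,a)=\one^i(s,a)\,Q^i(\{s^*\}\mid s,a)/\theta^i.$$
Both functions are continuous, because $s^*$ is isolated. For $\tau\in\mathcal D$ define
$$\delta^i=\int q^i\,d\tau^i,\qquad y^i=\delta^i-b^i(\tau)=\int(q^i+\one^i)\,d\tau^i-1.$$
On $K$, invariance of the mass at $s^*$ gives $\delta=b$ and $y=0$.

Choose an affine map $\chi^i$ from $\R$ to the finite signed measures on $D^i$ such that, for $u\in B^i$, the measure $\chi^i(u)$ lies in $K^i$ and has mass $u$ at $(s^*,a^*)$. To obtain it, join two elements of $K^i$ lying over the endpoints of $B^i$, or take a constant map if $B^i$ is a point. Let $(h^i_m)_{m\ge1}$ be dense in the unit ball of the space of continuous functions on $D^i$ that vanish at $(s^*,a^*)$. Put
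$$z^i_m=\int h^i_m\,d\big(\tau^i-\chi^i(\delta^i)\big)=\int(h^i_m-\kappa^i_mq^i)\,d\tau^i+\mbox{const}.$$
Here $\kappa^i_m$ is the slope of $u\mapsto\int h^i_m\,d\chi^i(u)$, and is bounded in $m$. The affine map $\tau\mapsto(y,\delta,z)$ is injective, since its value determines all the integrals $\int h^i_m\,d\tau^i$.

For small $\varepsilon>0$, the function
$$G(y,\delta)=-\tfrac12|y|^2-\tfrac12|\delta|^2+\varepsilon\,y\cdot\phi(\delta)$$
has a negative definite Hessian on a ball containing all values of $(y,\delta)$. Therefore
$$F(\tau)=G(y,\delta)-\tfrac12\sum_{i,m}2^{-m}(z^i_m)^2$$
is strictly concave on $\mathcal D$. It is a potential for the reward
$$r^i(\cdot,\tau)=\frac{\partial G}{\partial y^i}\,(q^i+\one^i)+\frac{\partial G}{\partial\delta^i}\,q^i-\sum_m2^{-m}z^i_m\,(h^i_m-\kappa^i_mq^i),$$
which is continuous and vanishes at $(s^*,a^*)$.

Let $\tau\in K$ and $u=b(\tau)$. On $K^i$ we have $\int q^i\,d\eta^i=b^i(\eta)$, so multiples of $q^i$ only add a constant to the ratio in Lemma \ref{lem:ratio}. Up to this constant, the ratio is
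$$\varepsilon\phi^i(u)\Big(\frac1{b^i(\eta)}-1\Big)-\frac1{b^i(\eta)}\sum_m2^{-m}z^i_m\int h^i_m\,d\eta^i.$$
Replacing $\eta^i=\tau^i$ by $\eta^i=\chi^i(u^i)$ increases it by $\sum_m2^{-m}(z^i_m)^2/u^i$. So every equilibrium has $z=0$, that is, $\tau^i=\chi^i(u^i)$ for all $i$. Such a $\tau$ is an equilibrium if and only if, for each $i$, the point $u^i$ maximizes $x\mapsto\phi^i(u)/x$ on $B^i$.

If $u\in C$, this holds because $\phi(u)=0$. If $u\notin C$, choose $i$ with $u^i\ne c^i$. Then
$$\frac{\phi^i(u)}{c^i}-\frac{\phi^i(u)}{u^i}=\psi(u)\frac{(u^i-c^i)^2}{u^ic^i}>0,$$
so it fails. Hence $b(\Eq_{st})=C$.
$\Box$

\begin{remark}
Multiplicity already occurs with linear congestion in the player's own state, on a Braess-type network. Let the dead be reborn at once in state $1$, where they choose between moving to $2$ and moving to $4$. In state $2$ a player chooses between dying and moving to $3$. From $3$ he moves to $4$ with probability $1/8$ and otherwise stays. From $4$ he dies. Let the rewards in the four states be
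$$-\mu(1),\qquad 1-8\mu(2),\qquad -\mu(3)/32,\qquad 1-8\mu(4).$$
Suppose that in each period a mass $f$ takes each short route and a mass $h$ takes the long one. Then $6f+12h=1$, $\mu(2)=\mu(4)=\frac16-h$ and $\mu(3)=8h$. The advantage of the long route is $6h-\frac13$, so $h=0$, $\frac1{18}$ and $\frac1{12}$ all give stationary equilibria.
\end{remark}

\section{The uniqueness of Markov equilibria}

\subsection{Assumptions}

We use two conditions on the transition law. The first says that lifetimes cannot be controlled, and it implies $d=0$. The second says that the model is finite and irreducible.
\begin{itemize}
\item[\bf(L)] For every $i$ and $s\in S^i_+$, the law of $\mathcal T$ under $\mathbb P^{s,\pi}$ is the same for all Markov strategies $\pi$.
\item[\bf(F)] Each $D^i$ is finite, and every state of $S^i$ can be reached from $s^*$ with positive probability under some strategy.
\end{itemize}

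\subsection{Main results}

\begin{theorem}\label{thm:markov}
\begin{enumerate}[(a)]
\item Suppose that (L) holds and $r$ is strictly monotone. Then $\Eq(\mu_0)$ is a singleton for every $\mu_0$. If the return time to $s^*$ is aperiodic in each population, this equilibrium converges to the unique stationary equilibrium as $t\to\infty$.
\item Suppose that (F) holds and (L) fails. Then there are a Lipschitz, strictly monotone reward and an initial state $\mu_0$ such that $\Eq(\mu_0)$ contains a nondegenerate segment.
\end{enumerate}
\end{theorem}

The proof uses two lemmas.

\begin{lemma}\label{lem:renewal}
Condition (L) holds for population $i$ if and only if any two flows with the same initial state have the same sequence $(b^i(\tau_t))$.
\end{lemma}

{\em Proof}: For $t\ge1$, let $u_t(s,\pi)$ be the probability of being in $s^*$ at time $t$. Let $f_t(s,\pi)$ be the probability that $t$ is the first positive time at which this happens. Writing ${}^k\pi$ for the shifted strategy, we have
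$$u_t(s,\pi)=f_t(s,\pi)+\sum_{k=1}^{t-1}f_k(s,\pi)\,u_{t-k}(s^*,{}^k\pi).$$
By induction on $t$, all the $f_t$ are independent of $\pi$ if and only if all the $u_t$ are. The former property is (L); for $s=s^*$, condition on the first step. The latter is the stated property of flows.
$\Box$

Call a map $\Lambda$ from a subset of $\R^n$ to $\R^n$ \emph{dissipative} if it is Lipschitz and, for some $c>0$,
$$(\Lambda z-\Lambda z')\cdot(z-z')\le-c|z-z'|^2\quad\mbox{for all }z,z'.$$
The next lemma is a form of Minty's extension argument \cite{Minty}.

\begin{lemma}\label{lem:ext}
A dissipative map on a subset of $\R^n$ has a dissipative extension to $\R^n$.
\end{lemma}

{\em Proof}: For small $\kappa>0$, the map $\Gamma=\mathrm{id}+\kappa\Lambda$ has Lipschitz constant less than one. By Kirszbraun's theorem \cite{Kir}, it extends to $\R^n$ with the same constant. Then $(\Gamma-\mathrm{id})/\kappa$ is the required extension.
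$\Box$

{\em Proof of Theorem \ref{thm:markov}}: (a) Existence and uniqueness follow from Lemmas \ref{lem:basic}(c), \ref{lem:rigid}(b) and \ref{lem:renewal}. By Lemma \ref{lem:renewal}, $b(\tau_t)$ may be computed using any fixed stationary strategies. In the aperiodic case, the renewal theorem then shows that it tends to the only point of $B$.

Given $t_j\to\infty$, pass to a subsequence along which $\tau_{t_j+u}$ converges for every $u\in\Z$. By Lemma \ref{lem:basic}, the limit is a two-sided equilibrium. It has the same birth rates as the stationary equilibrium, so it coincides with it by Lemma \ref{lem:rigid}(b). This proves the convergence.

(b) It is enough to treat a single population for which (L) fails. Indeed, any other population $j$ can be given the reward $-\tau^j(s,a)$ on $D^j_+$, and a Markov equilibrium of its own. We therefore drop the index $i$.

\emph{Step 1: reduction to a linear problem.} Identify $\tau$ with its restriction to $D_+$, a vector in $\R^{D_+}$, and $\nu$ with its restriction to $S_+$. Define linear maps $E,P:\R^{D_+}\to\R^{S_+}$ by
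$$(Ez)(s)=\sum_az(s,a),\qquad (Pz)(s')=\sum_{(s,a)\in D_+}Q(s'\mid s,a)z(s,a).$$
Call a sequence $(z_t)$ a \emph{perturbation} if, with $m_t=Ez_t$ and $\beta_t=-\sum_sm_t(s)$,
\begin{equation}\label{eq:pert}
m_{t+1}=Pz_t+\beta_t\nu\quad\mbox{for all }t.
\end{equation}
The difference of two flows is a perturbation, and $\beta_t$ is then the difference of their masses at $s^*$.

Suppose we have a uniformly bounded family of perturbations with a common $m_0$, and a dissipative map $\Lambda$ on the set of their values. Suppose also that each member of the family admits a bounded sequence $W_t\in\R^{S_+}$ with
\begin{equation}\label{eq:indiff}
\Lambda(z_t)=E^\top W_t-P^\top W_{t+1}\quad\mbox{for all }t.
\end{equation}
By (F), the invariant state-action distribution $\tau^\circ$ of the uniformly random strategy charges every point of $D$. Hence, for small $\varepsilon>0$, all the sequences $\tau^\circ+\varepsilon z_t$ are flows, and they have the same initial state. Extend $\Lambda$ by Lemma \ref{lem:ext} and put $r(\cdot,\tau)=\Lambda((\tau-\tau^\circ)/\varepsilon)$ on $D_+$. This reward is Lipschitz and strictly monotone.

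Along each of these flows, \eqref{eq:indiff} telescopes, so every strategy earns $W_t(s)$ from $(t,s)$. All of these flows are therefore equilibria. It remains to find such a family containing a segment.

Let $F$ be a linear right inverse of $E$, and write $z_t=Fm_t+u_t$ with $u_t\in\ker E$. Then \eqref{eq:pert} becomes the linear control system
$$m_{t+1}=Gm_t+Pu_t,\qquad Gm:=PFm-\Big(\sum_sm(s)\Big)\nu.$$
Let $k=|S_+|$. By the Cayley--Hamilton theorem, the points reachable from $0$ form the $G$-invariant subspace $\mathcal R=\sum_{j<k}G^jP(\ker E)$. Any point of $\mathcal R$ can be steered to any other in any prescribed number $j\ge k$ of steps. Since (L) fails, Lemma \ref{lem:renewal} shows that $\sum_sm(s)$ does not vanish identically on $\mathcal R$. In particular, $\mathcal R\neq\{0\}$.

\emph{Step 2: the case $\mathcal R=\R\nu$.} Here $P(\ker E)=\R\nu$ and $PF\nu\in\R\nu$. So there are vectors $\zeta_0,\zeta_1$, necessarily independent, with
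$$E\zeta_0=0,\qquad P\zeta_0=\nu,\qquad E\zeta_1=\nu,\qquad P\zeta_1=(1+\theta)\nu.$$
Then $(\zeta_0,\zeta_1,\zeta_1,\dots)$ is a perturbation with $m_0=0$. Choose $w$ with $w\cdot\nu=1$, and put $W_0=(2+\theta)w$ and $W_t=w$ for $t\ge1$. Define $\Lambda$ linearly on the span of $\zeta_0$ and $\zeta_1$ by \eqref{eq:indiff}. We obtain
$$\Lambda\zeta_0\cdot\zeta_0=-1,\quad\Lambda\zeta_0\cdot\zeta_1=1,\quad\Lambda\zeta_1\cdot\zeta_0=-1,\quad\Lambda\zeta_1\cdot\zeta_1=-\theta.$$
Thus $\Lambda z\cdot z=-a_0^2-\theta a_1^2$ for $z=a_0\zeta_0+a_1\zeta_1$, and $\Lambda$ is dissipative. The multiples of this perturbation by numbers in $[-1,1]$ form the required family.

From now on we assume that $\mathcal R\not\subset\R\nu$.

\emph{Step 3: a perturbation of finite length.} Consider the linear space of perturbations with $m_0=0$ and $z_t=0$ for $t>2k$. Each of the conditions
$$\beta_k=0,\qquad m_{k+1}\in\R\nu,\qquad Pz_t=0\ \mbox{ (for one fixed }t\le k)$$
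defines a proper subspace. For the first two, note that $m_k$, and likewise $m_{k+1}$, can be any point of $\mathcal R$. For the third, wait until time $t$, choose $z_t\in\ker E$ with $Pz_t\ne0$, and then steer to zero.

Choose a perturbation outside all these subspaces. Let $n+1$ be the first time after $k+1$ at which $m_t=0$, and reset $z_t=0$ for $t>n$. The result is still a perturbation. It has $Pz_t\ne0$ for $0\le t\le k$, and $m_t\ne0$ for $k+1\le t\le n$. Also, $m_{k+1}$ and $Pz_k=m_{k+1}-\beta_k\nu$ are linearly independent.

We can therefore find $U_t\in\R^{S_+}$, with $U_0=0$ and $U_t=0$ for $t>n$, such that
$$U_t\cdot m_t-U_{t+1}\cdot Pz_t=-1\quad\mbox{for }0\le t\le n.$$
To do so, choose $U_1,\dots,U_k$ in turn to satisfy the equations with $t<k$. Next choose $U_n,\dots,U_{k+2}$ in turn to satisfy those with $t>k+1$. Finally choose $U_{k+1}$ to satisfy the remaining two. The vectors $\rho_t=E^\top U_t-P^\top U_{t+1}$ satisfy $\rho_t\cdot z_t=-1$ for $t\le n$, and they vanish for $t>n$.

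\emph{Step 4: a clock.} The assignment $z_t\mapsto\rho_t$ need not be dissipative. We add a periodic perturbation that keeps the different times apart. For complex $\omega$ with $|\omega|=1$, put
$$\zeta=\sum_t\omega^{-t}z_t,\qquad m=E\zeta,\qquad\beta=\sum_t\omega^{-t}\beta_t.$$
Then \eqref{eq:pert} gives $\omega m=P\zeta+\beta\nu$, so $c_t=\re(\omega^t\zeta)$ is a perturbation. Since $\beta_k\ne0$ and $m_{k+1}\notin\R\nu$, we have $\beta\ne0$ and $m\notin\mathbb C\nu$ for all but finitely many $\omega$. Choose such an $\omega$ that is a primitive root of unity of order $p>n$. As $n\ge2$, we have $\omega^2\ne1$.

For $w\in\mathbb C^{S_+}$ let $\varrho=E^\top w-\omega P^\top w$. With the bilinear dot product,
$$\varrho\cdot\bar\zeta=\omega\bar\beta\,w\cdot\nu,\qquad\varrho\cdot\zeta=(1-\omega^2)\,w\cdot m+\omega\beta\,w\cdot\nu.$$
Choose $w$ so that these numbers are $-2$ and $0$. Then $\re(a\varrho)\cdot\re(a\zeta)=-|a|^2$ for every $a\in\mathbb C$. So the vectors $d_t=\re(\omega^t\varrho)$ satisfy
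\begin{equation}\label{eq:clock}
(d_t-d_u)\cdot(c_t-c_u)=-|\omega^t-\omega^u|^2<0\quad\mbox{for }0\le t<u<p.
\end{equation}
Define
$$\Lambda(c_t+\lambda z_t)=d_t+\lambda\rho_t\qquad(0\le t<p,\ |\lambda|\le\lambda_*).$$
For small $\lambda_*>0$, the domain consists of $p$ disjoint compact segments, some of which may be points. On each of them $\Lambda$ is dissipative by Step 3. For $z,z'$ in different segments, $(\Lambda z-\Lambda z')\cdot(z-z')$ is bounded above by a negative constant, by \eqref{eq:clock} and continuity. Hence $\Lambda$ is dissipative.

For any sequence $(\lambda_j)_{j\ge0}$ in $[-\lambda_*,\lambda_*]$, consider the sequence equal to $c_t+\lambda_jz_t$ at time $jp+t$, where $0\le t<p$. It is a perturbation, and its initial marginal is $Ec_0$. It satisfies \eqref{eq:indiff} with $W_{jp+t}=\re(\omega^tw)+\lambda_jU_t$. These perturbations form the required family.
$\Box$

\begin{remark}
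In Steps 3 and 4 the numbers $\lambda_j$ can be chosen independently, so the resulting finite game has a Hilbert cube of Markov equilibria. Under the assumptions of part (b), this case occurs whenever the population in question has two actions, available in the same state, whose transition probabilities differ on $S_+$ by a vector not proportional to $\nu$.
\end{remark}

\section{The dynamics of equilibria}

Let $\sigma$ denote the shift of two-sided sequences. It is a homeomorphism of $\Eq_\Z$, and its fixed points are the stationary equilibria. By Lemma \ref{lem:basic}, every limit of time shifts of a Markov equilibrium, as the shift tends to infinity, lies in $\Eq_\Z$. So the system $(\Eq_\Z,\sigma)$ contains all the long-run behaviour of the game.

\subsection{Assumptions}

In the constructions below, all populations have the following transition law.
\begin{itemize}
\item[\bf(U)] The living states are the ages $0,1,2,\dots,\infty$, with the topology of the one-point compactification. A dead player moves to age $0$ with probability $\frac12$ and otherwise stays dead. At age $0$ he chooses between \emph{stop}, which leads to $s^*$, and \emph{go}, which leads to age $1$. At each age $k\ge1$ he has a single action, and moves to $k+1$ or to $s^*$ with probability $\frac12$ each. Here $\infty+1=\infty$.
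\end{itemize}
This law satisfies the assumptions of Section 2. The age $\infty$ serves only to make the state space compact.

\subsection{Main results}

\begin{theorem}\label{thm:dyn}
Let $T$ be a homeomorphism of a compact metric space $X$, and let $N\ge1$. The following are equivalent.
\begin{enumerate}[(i)]
\item $(X,T)$ is topologically conjugate to $(\Eq_\Z,\sigma)$ for some strictly monotone game with $N$ populations.
\item $T$ has a fixed point, and $(X,T)$ is conjugate to a closed shift-invariant subset of $([0,1]^N)^\Z$.
\end{enumerate}
The game in (i) can always be chosen with the transition law (U).
\end{theorem}

\begin{theorem}\label{thm:all}
For every nonempty compact metric space $C$, there are a strictly monotone single-population game with the transition law (U) and an initial state $\mu_0$ such that $\Eq(\mu_0)$ is homeomorphic to $C$.
\end{theorem}

The proofs rest on a strictly monotone reward under which \emph{every} flow is an equilibrium. A small perturbation of it then selects the flows we want.

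We first describe the flows, omitting the population index when possible. Let $e_0=(0,go)$, and let $e_k$ be the state-action pair at age $k\ge1$. For a distribution $\tau$, let $x_k$ be the mass of $e_k$, let $n$ be the mass at age $0$, and let $o$ be the total mass at ages $1,\dots,\infty$. Along a flow we write $x_k(t)$, $n(t)$ and $o(t)$. Put $p_0=1$, $p_k=2^{1-k}$ for $k\ge1$, and $p_\infty=0$. Every flow satisfies, for finite $k$,
\begin{equation}\label{eq:flow}
\begin{gathered}
x_k(t+k)=p_kx_0(t),\qquad o(t+1)=x_0(t)+\tfrac12o(t),\\
o(t)=1-n(t)-2n(t+1).
\end{gathered}
\end{equation}
The last equation says that half of the dead are reborn. Eliminating $o$ gives
\begin{equation}\label{eq:echo}
x_0(t)=\tfrac12+\tfrac12n(t)-2n(t+2).
\end{equation}
Let $J=[0,\frac16]$.

\begin{lemma}\label{lem:flows}
In a two-sided flow, $\mu_t$ is determined by $(x_0(u))_{u<t}$. If all these numbers lie in $J$, then $n(t)\ge\frac29$. Every $\xi\in J^\Z$ is the sequence $(x_0(t))$ of exactly one two-sided flow $\tau^\xi$, and $\xi\mapsto\tau^\xi$ is a topological embedding that commutes with the shift.
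\end{lemma}

{\em Proof}: In a two-sided flow the mass at $\infty$ is zero, since it is bounded and is halved at each step. We have $x_k(t)=p_kx_0(t-k)$, and \eqref{eq:echo} gives
\begin{equation}\label{eq:n}
n(t)=\sum_{j\ge0}4^{-j}\big(\tfrac14-\tfrac12x_0(t-2-2j)\big).
\end{equation}
This proves the first two statements and the uniqueness of $\tau^\xi$.

Given $\xi\in J^\Z$, put $x_k(t)=p_k\xi(t-k)$ for finite $k$, put no mass at $\infty$, and let $o=\sum_{k\ge1}x_k$. Let $n$ be the unique bounded solution of $n(t+1)=\frac12(1-n(t)-o(t))$. Then \eqref{eq:flow}, \eqref{eq:echo} and \eqref{eq:n} hold. Thus $n(t)\ge\frac29>x_0(t)$, and the remaining mass $1-n(t)-o(t)=2n(t+1)$ is positive. So these numbers define a flow. Continuity and commutation with the shift are clear from the formulas.
$\Box$

For $\xi\in(J^N)^\Z$ we define $\tau^\xi$ separately in each population.

\begin{lemma}\label{lem:reward}
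Let $X\subset(J^N)^\Z$ be closed and shift-invariant, and let it contain the constant sequence with value $\xi_*\in J^N$. There is a strictly monotone reward with the following properties.
\begin{enumerate}[(a)]
\item For every $\xi\in X$, the flow $\tau^\xi$ is a two-sided equilibrium.
\item Let $t_0\in\{-\infty,0\}$. Consider a two-sided flow with $x_0(t)\in J^N$ for $t<t_0$ and $\langle g_t,\tau_t\rangle=0$ for $t\ge t_0$. Suppose that, for some integer $t_1\ge t_0$, the sequence $(x_0(t))_{t\le t_1}$ is not the restriction of an element of $X$. Then $x_0(t)=\xi_*$ for $t_0\le t\le t_1$.
\end{enumerate}
\end{lemma}

{\em Proof}: Regard $x(\tau)=(x^i_k)_{i\le N,\,k<\infty}$ as a point of the Hilbert space with norm $\|x\|^2=\sum_{i,k}p_k(x^i_k)^2$. It depends continuously on $\tau$. Let
$$Z=\{x(\tau^\xi_0):\xi\in X\},\qquad\psi(\tau)=\operatorname{dist}(x(\tau),Z).$$
The set $Z$ is compact and contains the point $\bar x$ with $\bar x^i_k=p_k\xi^i_*$. By shift invariance, a two-sided flow has $\psi(\tau_t)=0$ if and only if $(x_0(u))_{u\le t}$ is the restriction of an element of $X$.

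Let $\gamma=\sum_kp_k^3$ and $\varepsilon=1/(8N)$, and put
$$c_0=-\gamma/2,\qquad c_1=1,\qquad c_2=4\gamma+5,\qquad c_k=5\quad(3\le k\le\infty).$$
For a constant $R$ to be chosen, let $r^i(0,stop,\tau)=-Rn^i$. For $0\le k\le\infty$ let
\begin{align*}
r^i(e_k,\tau)={}&\one_{\{k=0\}}\big(\tfrac\gamma2+2-Rn^i\big)-p_kx^i_k-\one_{\{k\ge1\}}o^i-c_kn^i\\
&-\varepsilon\psi(\tau)\,p_k\,(x^i_k-p_k\xi^i_*).
\end{align*}
This reward is continuous, because $r^i(e_k,\cdot)\to r^i(e_\infty,\cdot)$ uniformly.

\emph{Monotonicity.} Since $\sum_kp_k=3$, we have $\psi\le\|x-\bar x\|\le\sqrt{3N}$ on $x(\mathcal D)$. So the map $x\mapsto\varepsilon\operatorname{dist}(x,Z)(x-\bar x)$ has Lipschitz constant at most $2\varepsilon\sqrt{3N}<\frac12$ there. Writing $\Delta$ for differences between $\tau$ and $\hat\tau$, we obtain
$$M(\tau,\hat\tau)\ge\tfrac12\|\Delta x\|^2+\sum_i\Big[(\Delta o^i)^2+R(\Delta n^i)^2+\Delta n^i\,\Delta l^i\Big],$$
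where
$$l^i=\sum_{0\le k\le\infty}c_kx^i_k=-\tfrac\gamma2x^i_0-4x^i_1+4\gamma x^i_2+5o^i.$$
For large $R$, the right-hand side is positive unless $\Delta x$, $\Delta o$ and $\Delta n$ all vanish. As $(x,o,n)$ determines $\tau$, the reward is then strictly monotone.

\emph{Incentives.} A player who chooses \emph{go} at time $t$ is at $e_k$ at time $t+k$ with probability $p_k$. Along any flow, \eqref{eq:flow} and \eqref{eq:echo} give
\begin{align*}
\sum_{k\ge0}p_k^2x_k(t+k)&=\tfrac\gamma2+\tfrac\gamma2n(t)-2\gamma n(t+2),\\
\sum_{k\ge1}p_ko(t+k)&=2-n(t+1)-5\sum_{k\ge2}p_kn(t+k),\\
\sum_{k\ge0}p_kc_kn(t+k)&=-\tfrac\gamma2n(t)+n(t+1)+2\gamma n(t+2)+5\sum_{k\ge2}p_kn(t+k).
\end{align*}
The three right-hand sides add up to $\frac\gamma2+2$. Hence the total reward of \emph{go} minus that of \emph{stop}, for population $i$ at time $t$, is
\begin{equation}\label{eq:adv}
-\varepsilon\big(x^i_0(t)-\xi^i_*\big)\sum_{k\ge0}p_k^3\,\psi(\tau_{t+k}).
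\end{equation}
Along $\tau^\xi$ with $\xi\in X$ this is always zero, so every strategy is optimal. This proves (a).

In (b) we have $\psi(\tau_{t_1})>0$, so the sum in \eqref{eq:adv} is positive for all $t\le t_1$. Let $t_0\le t\le t_1$. If $x^i_0(t)>\xi^i_*$, then \emph{go} is strictly worse and yet is used by a positive mass, which is impossible. So $x^i_0(t)\le\xi^i_*$ for all these $t$, and in particular $x^i_0(t)\in J$ for all $t\le t_1$. Lemma \ref{lem:flows} now gives $n^i(t)\ge\frac29>x^i_0(t)$, so \emph{stop} is used by a positive mass. For $t_0\le t\le t_1$, expression \eqref{eq:adv} must therefore be nonpositive, which forces $x^i_0(t)=\xi^i_*$.
$\Box$

{\em Proof of Theorem \ref{thm:dyn}}: Assume (i). By Lemmas \ref{lem:basic}(c) and \ref{lem:rigid}(b), the map $(\tau_t)\mapsto(b(\tau_t))$ embeds $\Eq_\Z$ in $([0,1]^N)^\Z$, and it commutes with the shift. A stationary equilibrium gives a fixed point. So (ii) holds.

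Assume (ii). After rescaling, we may suppose that $X$ is as in Lemma \ref{lem:reward}, and we use the reward given there. By part (a) of that lemma, $\tau^\xi\in\Eq_\Z$ for all $\xi\in X$.

Conversely, take a two-sided equilibrium. Suppose that some $(x_0(t))_{t\le t_1}$ is not the restriction of an element of $X$. Then part (b), with $t_0=-\infty$, shows that it is constantly $\xi_*$, which is a contradiction. So $(x_0(t))$ agrees with an element of $X$ on every half-line $t\le t_1$. Since $X$ is closed, $(x_0(t))$ belongs to $X$. By Lemma \ref{lem:flows}, $\xi\mapsto\tau^\xi$ is a conjugacy of $X$ onto $\Eq_\Z$.
$\Box$

{\em Proof of Theorem \ref{thm:all}}: Embed $C$ in the Hilbert cube. After translating and rescaling, we may assume that $C$ consists of sequences $(c(t))_{t\ge0}$ in $[0,\frac1{10}]$ and contains the constant sequence $\bar c\equiv\frac1{20}$. For $c\in C$ put
$$\xi^c(t)=c(t)\quad(t\ge0),\qquad\xi^c(-1)=\tfrac16,\qquad\xi^c(t)=\tfrac1{20}\quad(t\le-2).$$
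Let $X$ be the closure of the set of all shifts of these sequences. It contains the constant sequence with value $\xi_*=\frac1{20}$. Every nontrivial shift of a sequence $\xi^c$ is at most $\frac1{10}$ at time $-1$. Hence the elements of $X$ with $\xi(-1)=\frac16$ are exactly the sequences $\xi^c$.

Use the reward of Lemma \ref{lem:reward}. By Lemma \ref{lem:flows}, the flows $\tau^{\xi^c}$ agree at negative times and have a common state $\mu_0$ at time $0$. Restricting them to $t\ge0$ embeds $C$ in $\Eq(\mu_0)$.

To see that this embedding is onto, take an element of $\Eq(\mu_0)$ and extend it to negative times by the common past. Suppose that $(x_0(t))_{t\le t_1}$ is not the restriction of an element of $X$, for some $t_1\ge0$. Then Lemma \ref{lem:reward}(b), with $t_0=0$, shows that it is the restriction of $\xi^{\bar c}$, which is a contradiction. As before, it follows that $(x_0(t))\in X$. Since $x_0(-1)=\frac16$, this sequence is $\xi^c$ for some $c\in C$.
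$\Box$

\begin{remark}
Gutman and Tsukamoto \cite{GT} proved that every minimal system of mean dimension less than $N/2$ embeds in the shift on $([0,1]^N)^\Z$. Add a constant sequence to the image and apply Theorem \ref{thm:dyn}. It follows that every such system, together with at most one further stationary equilibrium, is the whole of $\Eq_\Z$ for a strictly monotone game with $N$ populations. In particular, one population suffices for every minimal homeomorphism of a finite-dimensional compact metric space.
\end{remark}

\section{Concluding remarks}

In the total payoff games considered here, strict monotonicity leaves at most one free real parameter per population and per period. The number of populations is a real restriction: by Theorem \ref{thm:stat}, a strictly monotone game with $N$ populations can have an $N$-dimensional cube of stationary equilibria, while one with fewer populations cannot.

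Theorems \ref{thm:dyn} and \ref{thm:all} use infinitely many states, and we do not claim that the rewards constructed there have a potential. We do not know which systems $(\Eq_\Z,\sigma)$ occur for a prescribed finite transition law, or for concave potential games. We have also not treated noncompact state spaces, or transitions that depend on the mean field.

\end{document}
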